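# Parallel Matroid Intersection in Õ(n^{3/5}) Rounds of Independence Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm that finds a maximum-cardinality common independent set of two $n$-element matroids. It makes polynomially many independence queries and, with high probability, uses $\tilde O(n^{3/5})$ adaptive rounds.

Blikstad [ICALP'22] obtained the first sublinear bound, $O(n^{7/8})$, and Blikstad and Tu [SOSA'25] improved it to $O(n^{5/6})$. Both algorithms are deterministic. Even with an optimal randomized subroutine for finding a basis, the analysis of the latter gives only $\tilde O(n^{7/9})$ rounds. Our bound is also below the $O(n^{2/3})$ rounds that Blikstad and Tu achieve with the stronger rank oracle.

We minimize a smoothed dual by an accelerated method. The smoothing is chosen so that an iteration that is expensive for the independence oracle also yields a proportionally large decrease of the objective. A rounding procedure of the same cost then produces an integral solution.

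## 1 Introduction

**Matroid intersection.** Let $\mathcal M_1$ and $\mathcal M_2$ be matroids on a set $V$ of $n$ elements. We want a set that is independent in both and has the largest possible size, which we denote by $r$. Bipartite matching, arborescences and the packing of spanning trees are all special cases.

**Oracle access.** An *independence query* reports whether a given set is independent in one of the matroids. A *rank query* reports the rank of the set. Our algorithm uses only independence queries.

**Parallel matroid intersection.** An algorithm works in rounds. In each round it submits polynomially many queries, chosen using the answers from earlier rounds. We measure the number of rounds. Throughout, $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$.

**Previous work.** Edmonds' algorithm [8] performs one augmentation per round and so takes $O(n)$ rounds. Blikstad [1] used blocking flows to reach $O(n^{3/4})$ rounds of rank queries and $O(n^{7/8})$ rounds of independence queries. The auction algorithm of Blikstad and Tu [2] lowered these bounds to $O(n^{2/3})$ and $O(n^{5/6})$. Chakrabarty, Chen and Khanna [4] proved that $\tilde\Omega(n^{1/3})$ rounds are necessary, even with rank queries and randomization.

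With independence queries, finding a basis of a single matroid is already difficult. Karp, Upfal and Wigderson [13] showed that $O(\sqrt n)$ rounds suffice and that $\tilde\Omega(n^{1/3})$ are needed. Khanna, Putterman and Song improved the upper bound to $\tilde O(n^{7/15})$ [14] and then to $\tilde O(n^{3/7})$ [15]. As we recall, they have since announced $\tilde O(n^{1/3})$ [16]. We could not consult that preprint, so Section 3 proves this bound in full. We claim no credit for it.

If a basis can be found in $\tilde O(n^\beta)$ rounds, the algorithm of [2] takes $\tilde O(n^{(2+\beta)/3})$ rounds. This is $\tilde O(n^{17/21})$ for $\beta=3/7$ and $\tilde O(n^{7/9})$ for $\beta=1/3$. More generally, consider any rank-query algorithm, and charge a worst-case basis computation for each of its rounds. By the lower bounds of [4] and [13], this cannot give an exponent below $2/3$.

**Our results.** We go below this exponent.

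**Theorem 1 (Exact algorithm).** *There is a randomized algorithm that, given independence oracles for two matroids on $n$ elements, makes $\mathrm{poly}(n)$ queries and returns a maximum-cardinality common independent set. With probability at least $1-1/n$ it uses $\tilde O(n^{3/5})$ rounds.*

The main step is an additive approximation.

**Theorem 2 (Additive approximation).** *For $\sqrt n\le d\le n$, a common independent set of size at least $r-d$ can be found, with probability at least $1-1/n$, in $\tilde O(n/d^{2/3})$ rounds of polynomially many independence queries.*

**Remark 3.** The basis algorithm is used as a black box. Exponent $\beta\le1$ for bases gives $\tilde O(n/d^{1-\beta})$ in Theorem 2 and $\tilde O(n^{1/(2-\beta)})$ in Theorem 1. Thus the algorithm of [13] already yields $\tilde O(n^{2/3})$ rounds, and that of [15] yields $\tilde O(n^{7/11})$.

Our results concern randomized algorithms for the unweighted problem, and a gap to the lower bound remains. Between rounds, the algorithm performs polynomially many real arithmetic operations and draws from uniform and exponential distributions.

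### 1.1 Technical Overview

**Phases.** We keep a basis $A_i$ of each matroid, with $|A_1\setminus A_2|\le d$. A phase halves $d$. It consists of $\tilde O(n/d)$ successive batches of basis computations in minors. The cost of a batch depends on the largest *rank* of a minor in it. We show that these ranks add up to only $\tilde O(n)$ over the phase, so an average batch costs $\tilde O(d^{1/3})$ rounds. Once $d=n^{3/5}$, we finish with ordinary augmentations.

**Paying for expensive iterations.** The dual of matroid intersection is a convex function of a potential $z\in\mathbb R^V$. Its subgradients come from maximum-weight bases. Adding noise to the weights makes the dual smooth, and Nesterov's method [17] then needs $\tilde O(n/d)$ iterations. Combining randomized smoothing with acceleration is due to Duchi, Bartlett and Wainwright [7]. See [5] for smoothing in parallel submodular minimization, and [6, Section 7] for a first-order approach to matroid intersection.

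The difficulty is that the gradient at an iterate may require minors of large rank. We handle this by charging about one unit for each element in which a basis differs from $A_i$, and subtracting an exponential random variable from each charge. (Exponential perturbations of linear optimization are familiar from [12].) A minor of rank $k$ then corresponds to $k$ exchanges that all cross one level of the potential. If $k$ is much larger than $d$, flattening the potential around that level decreases the objective in proportion to $k$. The total decrease is bounded, and hence so is the sum of the ranks.

**Rounding.** Convex optimization produces fractional solutions, and [2] points out the lack of an efficient way to round them. We repeatedly halve the noise and add small random perturbations to the charges. The elements separate into blocks of nearly equal weight in each matroid. After $O(\log^2 n)$ repetitions, the incidence graph of the blocks is a forest, and the problem on that forest can be solved by divide and conquer. The proof uses the girth-doubling argument of Fenner, Gurjar and Thierauf [9], which was adapted to matroids in [11, 10]. All repetitions charge for deviations from the same bases $A_i$, so the bound on the ranks applies to each of them.

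## 2 Preliminaries

We assume that $n$ exceeds a sufficiently large constant. For a vector $w$, write $w(S)=\sum_{e\in S}w_e$ and $\{w>t\}=\{e:w_e>t\}$. An unmarked norm is Euclidean. We write $X_p$ for a random subset containing each element of $X$ independently with probability $p$.

If $I\subseteq X$ is independent, then $(\mathcal M|X)/I$ is the minor obtained by restricting to $X$ and contracting $I$. A query to this minor, or to a truncation of $\mathcal M$, costs at most one query to $\mathcal M$.

We use the following standard facts. See [18] for the first three.

**Fact 4 (Edmonds [8]).** *We have $r=\min_{Y\subseteq V}\big(\mathrm{rk}_1(Y)+\mathrm{rk}_2(V\setminus Y)\big)$. Given a common independent set, one round of queries reveals its exchange graph. From this graph we can find a common independent set that is larger by one, or conclude that none exists.*

**Fact 5 (Greedy algorithm).** *If the entries of $w$ are distinct, the maximum-weight basis $B$ is unique, and $|B\cap\{w>t\}|=\mathrm{rk}(\{w>t\})$ for all $t$. As one entry $w_e$ increases with the others fixed, $B$ changes at most once, and does so by a single exchange.*

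**Fact 6 (Brualdi [3]).** *For bases $A,B$ there is a bijection $\pi:B\setminus A\to A\setminus B$ such that $B-e+\pi(e)$ is a basis for every $e\in B\setminus A$.*

**Fact 7.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. If a random set $S'\subseteq S$ contains each element of $S$ with probability at least $p$, then $\mathbb E f(S')\ge p f(S)$.*

For Fact 7, order $S$ and give each element its marginal value over its predecessors. These values are nonnegative and sum to $f(S)$. Their sum over $S'$ is at most $f(S')$.

## 3 Warm-up: Finding a Basis of One Matroid

### 3.1 Few Elements

The next lemma is the bound that we attribute to [16]. The idea of peeling off the elements that occur in random circuits goes back to [14].

**Lemma 8.** *A basis of an $m$-element matroid can be found, with probability at least $1/2$, in $O(m^{1/3}\log^2(2m))$ rounds of $\mathrm{poly}(m)$ independence queries.*

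**Proof.** We describe a pass that takes $O(m^{1/3})$ rounds. It either contracts an independent set or deletes elements spanned by the remaining ones. In expectation it removes $\Omega(m/\log m)$ elements. Constant-size matroids are solved directly, so $O(\log^2 m)$ passes suffice.

Fix an order of the ground set. A set $S$ *catches* $e\notin S$ if the longest independent prefix of $S$ spans $e$. This can be tested in one round, by querying every prefix with and without $e$. Define
$$f_X(p)=\Pr[X_p\text{ is dependent}],\qquad s_{X,e}(p)=\Pr[(X-e)_p\text{ catches }e].$$
For a given $X$, one round of sampling estimates these numbers within $1/(200m)$, for all $e\in X$ and all multiples $p$ of $1/(100m)$ in $[0,1/2]$. The failure probability can be made at most $m^{-3}$. We assume that all estimates in the pass are this accurate.

*Peeling.* Start with $X$ equal to the ground set. If some grid point $p$ has an estimate of $f_X(p)$ in $[0.45,0.55]$, let $H$ consist of the elements whose estimate of $s_{X,e}(p)$ is at least $1/(100m)$. Record $(X,p,H)$, replace $X$ by $X\setminus H$, and repeat. If there is no such $p$, stop.

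Consider a record. If $X_p$ is dependent, its shortest dependent prefix contains a unique circuit $C$, and $X_p-e$ catches $e$ for every $e\in C$. Therefore
$$\Pr[X_p\text{ is dependent and }C\not\subseteq H]\le m\cdot\frac{3}{200m}=0.015 .$$
It follows that $f_H(p)\ge0.42$ and that $(1-f_H(p))f_{X\setminus H}(p)\le0.015$. Since $f_H(p)\le f_X(p)\le0.56$, we get $f_{X\setminus H}(p)\le0.04$.

Let $p_j,H_j$ belong to the $j$-th record, and put $p_0=0$. Then $f_{H_j}(p_{j-1})\le0.04$ and $f_{H_j}(p_j)\ge0.42$. So $p_j>p_{j-1}$, and the two product distributions on $H_j$ have total variation distance at least $1/3$. The squared total variation distance of distributions $P,P'$ is at most $\|\sqrt P-\sqrt{P'}\|^2$, and this last quantity is subadditive over products. As $p_j\le1/2$, we obtain
$$1/9\le 2|H_j|\big(\sqrt{p_j}-\sqrt{p_{j-1}}\big)^2 .$$
Hence $\sum_j|H_j|^{-1/2}\le3$. Also $\sum_j|H_j|\le m$, so by Hölder's inequality there are at most $3m^{1/3}$ records. We abandon the pass if this number is exceeded.

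*Contraction.* We have $f_X(0)=0$, and $f_X$ changes by at most $0.01$ between adjacent grid points. So $f_X(1/2)<1/2$ when peeling stops. If the final $X$ has at least $m/2$ elements, sample $X_{1/2}$ and contract it if it is independent. With probability at least $1/3$, this removes at least $m/8$ elements.

*Deletion.* Otherwise the recorded sets $H$ contain at least $m/2$ elements in total. Let $D$ contain each element of the ground set independently with probability $\gamma=1/(16\ln(200m))$. For each record $(X,p,H)$ and each $e\in H\cap D$, draw $m^2$ samples of $(X\setminus D)_{p/(1-\gamma)}$, and delete $e$ if one of them catches it. Every deleted element is spanned by the complement of $D$.

Fix $e\in H$ and condition on $e\in D$. Let $S$ be one sample and let $D'=D\cap(X-e)$. The pair $(S,D')$ can equally be generated as follows: draw $S=(X-e)_p$ and $W=(X-e)_\theta$ independently, where $\theta=\gamma/(1-p)\le2\gamma$, and set $D'=W\setminus S$. In particular, the event $\mathcal E$ that $S$ catches $e$ has probability $s\ge1/(200m)$.

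Shearer's entropy inequality implies that, for any distribution $P$ and any product distribution $P'$, the marginals on $W$ satisfy
$$\mathbb E_W\,\mathrm{KL}(P_W\,\|\,P'_W)\le\theta\,\mathrm{KL}(P\,\|\,P').$$
Apply this to the laws of $S$ with and without conditioning on $\mathcal E$. The right side is $\theta\ln(1/s)\le1/8$. Since $D'$ is a function of $(W,S\cap W)$, Pinsker's inequality shows that conditioning on $\mathcal E$ moves the law of $D'$ by at most $1/4$ in total variation.

Call $D'$ *poor* if $\Pr[\mathcal E\mid D']<s/4$. By Bayes' rule, $\Pr[D'\text{ is poor}\mid\mathcal E]\le1/4$. Hence $\Pr[D'\text{ is poor}]\le1/2$. If $D'$ is not poor, one of the $m^2$ samples catches $e$ with probability at least $1/2$. Thus each peeled element is deleted with probability at least $\gamma/4$. ∎

### 3.2 Small Rank

A *batch* is a collection of polynomially many minors, for each of which we must find a basis. The *rank of the batch* is the largest rank of these minors.

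**Lemma 9.** *A batch of rank $k$ can be solved in $\tilde O((k+1)^{1/3})$ rounds, with failure probability at most $n^{-100}$. The value of $k$ need not be known.*

**Proof.** For each minor, place its elements at the leaves of a balanced binary tree and discard the loops. Working upwards, compute at each node a basis of the union of its children's bases. This union has at most $2k$ elements and spans everything below the node. At each node, run $O(\log n)$ parallel copies of Lemma 8 and verify their outputs in one round. All minors, and all nodes on the same level, are processed in parallel. ∎

**Definition 10 (Deficiency).** For a basis $A$, weights $w$ and a threshold $t$, let
$$\mathrm{def}(w,t)=\mathrm{rk}(\{w>t\})-|A\cap\{w>t\}|.$$

**Lemma 11.** *Given a basis $A$ and distinct weights $w$, one batch of rank $\max_e\mathrm{def}(w,w_e)$ determines the maximum-weight basis and all values $\mathrm{def}(w,w_e)$.*

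**Proof.** For $X=\{w>w_e\}$, the minor $(\mathcal M|X)/(A\cap X)$ has rank $\mathrm{def}(w,w_e)$. Together with $\mathrm{rk}(V)=|A|$, these ranks give the rank of every prefix in decreasing weight order. Fact 5 then determines the basis. ∎

## 4 Finding a Maximum Common Independent Set

The main result of this section is the following lemma. We derive Theorems 1 and 2 from it in Section 4.4.

**Lemma 12 (One phase).** *Suppose that $\mathcal M_1$ and $\mathcal M_2$ have a common basis. Let $A_1,A_2$ be given bases of the two matroids with $|A_1\setminus A_2|\le d$, where $\sqrt n\le d\le n$. With probability at least $1-n^{-3}$, we can find bases $A_1',A_2'$ with $|A_1'\setminus A_2'|\le d/2$. This uses $\tilde O(n/d)$ batches whose ranks sum to $\tilde O(n)$, and $O(\log n)$ further rounds.*

Fix $A_1,A_2,d$ as in the lemma, and set
$$\Lambda=\lceil100\ln n\rceil,\qquad L=\Lambda^3n/d,\qquad Q=4\Lambda n .$$
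Note that $L\le\Lambda^3\sqrt n$.

### 4.1 A Smoothed Dual

Fix a cost vector $c\in[1,2]^V$ and a noise level $0<\sigma\le1/\Lambda$. Let $c^1=c$, and let $c^2$ be the all-ones vector. Put $\eta_1=1$ and $\eta_2=-1$. Let $\chi^i_e=1$ if $e\in A_i$, and $\chi^i_e=-1$ otherwise.

A potential $z\in\mathbb R^V$ defines random weights for $\mathcal M_i$ by
$$w^i_e=\eta_iz_e+\chi^i_e\tau^i_e,\qquad \tau^i_e=c^i_e-\sigma\xi^i_e,$$
where the $\xi^i_e$ are independent exponential variables of mean $1$. The weights are distinct almost surely. For every basis $B$ of $\mathcal M_i$,
$$w^i(B)-w^i(A_i)=\eta_i\big(z(B)-z(A_i)\big)-\tau^i(B\triangle A_i).\tag{1}$$
Thus $\tau^i_e$ is the charge for differing from $A_i$ at $e$. Let $B_i$ be the maximum-weight basis of $\mathcal M_i$, and define
$$G_i(z)=\mathbb E\big[w^i(B_i)-w^i(A_i)\big],\qquad F(z)=z(A_1)-z(A_2)+G_1(z)+G_2(z).$$
Write $\mathrm{def}_i$ for the deficiency in $\mathcal M_i$ with respect to $A_i$, and let $\kappa_i(z,t)=\mathbb E\,\mathrm{def}_i(w^i,t)$.

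**Lemma 13.** *The function $F$ is convex, and $\nabla F(z)=\mathbb E\mathbf 1_{B_1}-\mathbb E\mathbf 1_{B_2}$. The gradient is $(4/\sigma)$-Lipschitz.*

**Proof.** By (1), $G_i$ is the expectation of a maximum of affine functions, and the maximizer is unique almost surely. This gives convexity and the formula for the gradient.

Change one coordinate $z_e$ by $\epsilon$, and condition on the noise at all other elements. The density of $w^i_e$ is at most $1/\sigma$. By Fact 5, $B_i$ changes with probability at most $|\epsilon|/\sigma$, and then by one exchange. Changing one coordinate at a time gives
$$\|\nabla F(z)-\nabla F(z')\|_1\le(4/\sigma)\|z-z'\|_1.$$

Convolving $F$ with a smooth probability density of small support preserves this inequality. The resulting Hessian is symmetric and has absolute column sums at most $4/\sigma$, so its spectral norm is at most $4/\sigma$. Shrinking the support proves the Euclidean bound for $F$. ∎

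**Sampling.** The procedure $\mathrm{Sample}(z)$ draws $n^6$ independent copies of each of $w^1$ and $w^2$. It computes all their maximum-weight bases in one batch, using Lemma 11. It returns:

- the gradient estimate $\hat g=\bar x^1-\bar x^2$, where $\bar x^i$ is the average indicator vector of the sampled bases of $\mathcal M_i$;
- the rank $k$ of the batch, together with an index $i$ and a threshold $t=w^i_e$ for which some sample has $\mathrm{def}_i(w^i,t)=k$.

A call is *good* if its batch is solved correctly and

- **(G1)** $\|\hat g-\nabla F(z)\|\le\delta:=n^{-2}$;
- **(G2)** $\kappa_i(z,t)\ge k-2\sqrt{n\Lambda}$;
- **(G3)** every sampled exponential variable is less than $\Lambda$.

**Lemma 14.** *For every $z$, a call is good with probability at least $1-n^{-90}$.*

**Proof.** For (G1), Hoeffding's inequality bounds the probability of an error above $n^{-5/2}$ in a given coordinate by $2\exp(-n/2)$. For (G3), each variable reaches $\Lambda$ with probability at most $n^{-100}$.

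For (G2), fix a sample and an element $e$, and condition on $\xi^i_e$. This fixes $t=w^i_e$. At a fixed threshold, changing one weight changes the deficiency by at most $1$. So the conditional mean of $\mathrm{def}_i(w^i,t)$ is at most $\kappa_i(z,t)+1$. By McDiarmid's inequality, the deficiency exceeds this mean by more than $\sqrt{n\Lambda}$ with probability at most $\exp(-2\Lambda)$.

A union bound over all samples and elements, together with Lemma 9, completes the proof. ∎

### 4.2 First Stage: Minimizing the Dual

#### 4.2.1 Flattening

Define $\mathrm{Flatten}(z,i,t)=z-\eta_i\psi$, where
$$\psi_e=\min\{\sigma,\ \max\{0,\ \eta_iz_e-t+\sigma/2\}\}.$$
This collapses an interval of length $\sigma$ around $t$ in the values of $\eta_iz$. The next lemma converts deficiency, which determines the cost of a batch, into progress.

**Lemma 15 (Flattening).** *For all $z,i,t$, the point $z'=\mathrm{Flatten}(z,i,t)$ satisfies*
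$$G_1(z')+G_2(z')\le G_1(z)+G_2(z)-\frac\sigma3\,\kappa_i(z,t)+\sigma .$$

**Proof.** The only property of the costs that we use is $c^1,c^2\ge1$. So we may assume $i=1$, by exchanging the matroids and negating $z$ if necessary.

Put $t_\pm=t\pm\sigma/2$. The value $z'_e$ equals $z_e$ if $z_e\le t_-$, equals $t_-$ if $t_-\le z_e\le t_+$, and equals $z_e-\sigma$ otherwise. Both $z'_e$ and $\psi_e$ are nondecreasing functions of $z_e$.

Consider $\mathcal M_1$ and drop its index. Let $w$ and $w'=w-\psi$ be the weights at $z$ and $z'$ under the same noise. Write $\mathrm{gain}(w)=\max_Bw(B)-w(A)$. For $R\subseteq A$ and $I\subseteq V\setminus A$, let
$$\lambda(R,I)=\mathrm{rk}\big((A\setminus R)\cup I\big)-|A\setminus R|.$$
This function is monotone and submodular in each argument separately. It vanishes when either argument is empty. Define
$$\begin{aligned}R&=\{e\in A:w_e\le t\},&I&=\{e\notin A:w_e>t\},\\R'&=\{e\in A:w_e\le t_-\},&I'&=\{e\notin A:w_e>t_+\}.\end{aligned}$$
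Then $\mathrm{def}(w,t)=\lambda(R,I)$.

*The gain drops by at least $\sigma\lambda(R',I')$.* Assume for now that all charges $\tau_e$ are positive. Let $B$ be the maximum-weight basis for $w'$, and take $\pi$ from Fact 6. For $e\in B\setminus A$, optimality of $B$ gives $w'_e\ge w'_{\pi(e)}$, that is,
$$z'_e-\tau_e\ge z'_{\pi(e)}+\tau_{\pi(e)}.$$
Hence $z'_e>z'_{\pi(e)}$. This implies $z_e>z_{\pi(e)}$, and so $\psi_e\ge\psi_{\pi(e)}$.

By Fact 5, $\mathrm{def}(w',t_-)$ is the number of pairs with $w'_e>t_-\ge w'_{\pi(e)}$. Each such pair has $z'_e>t_->z'_{\pi(e)}$, and therefore $\psi_e-\psi_{\pi(e)}=\sigma$. Positivity of the charges also gives
$$\{e\in A:w'_e\le t_-\}=R',\qquad\{e\notin A:w'_e>t_-\}=I'.$$
So the number of such pairs is $\lambda(R',I')$. Evaluating $w$ at $B$, we obtain
$$\mathrm{gain}(w)\ge\mathrm{gain}(w')+\psi(B)-\psi(A)\ge\mathrm{gain}(w')+\sigma\lambda(R',I').\tag{2}$$

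*A constant fraction of the deficiency survives.* An element belongs to $R\cup I$ when $\xi_e$ exceeds a certain number $a_e$. It belongs to $R'\cup I'$ when $\xi_e$ exceeds $a_e+1/2$. By memorylessness, conditioned on $(R,I)$, the elements of $R\cup I$ are retained independently, each with probability at least $\exp(-1/2)$. Applying Fact 7 to each argument gives
$$\mathbb E\lambda(R',I')\ge\exp(-1)\,\mathbb E\lambda(R,I)\ge\kappa_1(z,t)/3 .$$

*The gain in the other matroid does not increase.* In $\mathcal M_2$ we have $w-w'=-\psi$. If the charges are positive, the same pairing argument gives $z_e<z_{\pi(e)}$, and so $\psi_e\le\psi_{\pi(e)}$. Hence $\mathrm{gain}(w)\ge\mathrm{gain}(w')$.

Finally, since $\sigma\le1/\Lambda$, the probability that some charge in a given matroid is nonpositive is at most $n^{-99}$. In that event, (2) and its counterpart for $\mathcal M_2$ each fail by at most $2\sigma n$. This contributes less than $\sigma$ to the expectation. ∎

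#### 4.2.2 Accelerated Descent

Given a center $z^\circ$ and a vector $g$, put $\mu=1/(\sigma L^2)$ and
$$\Psi(z)=F(z)-\langle g,z\rangle+\frac\mu2\|z-z^\circ\|^2 .$$
This function is $\mu$-strongly convex and has a $(5/\sigma)$-Lipschitz gradient. Let $z^*$ be its minimizer. Algorithm 1 is Nesterov's method, with the gradient step averaged with a flattening step.

> **Algorithm 1: $\mathrm{Descend}(z^\circ,g,c,\sigma)$**
>
> 1. Set $x=v=z^\circ$ and $\alpha=1/(7L)$.
> 2. Repeat $T=\lceil\Lambda L\rceil$ times:
>    - Set $y=(x+\alpha v)/(1+\alpha)$.
>    - Set $(\hat g,k,i,t)=\mathrm{Sample}(y)$ and $h=\hat g-g+\mu(y-z^\circ)$.
>    - If $k\ge\Lambda d$, set $y'=\mathrm{Flatten}(y,i,t)$. Otherwise set $y'=y$.
>    - Update $x\leftarrow\frac12(y-\sigma h/5)+\frac12y'$ and $v\leftarrow(1-\alpha)v+\alpha y-(2\alpha/\mu)h$.
> 3. Return $z^+=x$ and the gradient estimate $g^+$ from one more call $\mathrm{Sample}(x)$.

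**Lemma 16.** *Suppose that $\|g\|_1\le d$, that $\Psi(z^\circ)-\Psi(z^*)\le\sigma Q$, and that all calls to Sample are good. Then:*

1. *$\|z^+-z^\circ\|\le5\sigma L\sqrt Q$;*
2. *$\|g^+-g\|_1\le d/\Lambda^2$;*
3. *the ranks of the $T+1$ batches sum to $O(\Lambda^5n)$.*

**Proof.** We use the potential
$$\Phi=\Psi(x)-\Psi(z^*)+\frac\mu4\|v-z^*\|^2.$$
By strong convexity, initially $\Phi\le2\sigma Q$. Consider one iteration. Denote the new values by $x_{\rm new},v_{\rm new},\Phi_{\rm new}$, and put $\Theta=\Psi(y)-\Psi(y')$.

*Change of the potential.* By (G1), $\|h-\nabla\Psi(y)\|\le\delta$. Smoothness gives
$$\Psi(y-\sigma h/5)\le\Psi(y)-\frac{\sigma}{10}\|h\|^2+\frac{\sigma\delta}{5}\|h\|\le\Psi(y)-\frac\sigma{20}\|h\|^2+\frac{\sigma\delta^2}5 .$$
By convexity,
$$\Psi(x_{\rm new})\le\Psi(y)-\frac\sigma{40}\|h\|^2-\frac\Theta2+\frac{\sigma\delta^2}{10}.\tag{3}$$
Strong convexity gives, for every $z$,
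$$\langle h,z-y\rangle\le\Psi(z)-\Psi(y)-\frac\mu4\|z-y\|^2+\frac{\delta^2}\mu.\tag{4}$$

Let $u=(1-\alpha)v+\alpha y$. Since $\alpha(v-y)=y-x$, we have $\alpha(z^*-u)=\alpha(z^*-y)+(1-\alpha)(x-y)$. Expanding the square yields
$$\frac\mu4\|v_{\rm new}-z^*\|^2=\frac\mu4\|u-z^*\|^2+\alpha\langle h,z^*-y\rangle+(1-\alpha)\langle h,x-y\rangle+\frac{\alpha^2}\mu\|h\|^2 .$$
Bound $\|u-z^*\|^2$ by $(1-\alpha)\|v-z^*\|^2+\alpha\|y-z^*\|^2$. Apply (4) at $z^*$ and at $x$, and add (3). Because $\alpha^2/\mu=\sigma/49\le\sigma/40$, we obtain
$$\Phi_{\rm new}\le(1-\alpha)\Phi-\frac\Theta2+2\sigma L^2\delta^2 .\tag{5}$$
Over all $T$ iterations, the last term sums to at most $\sigma/(2n^2)$.

*Expensive iterations make progress.* We show by induction that $\Phi\le3\sigma Q$ and $\Theta\ge0$ throughout.

Suppose that $\Phi\le3\sigma Q$. Then $x$, $v$ and $y$ lie within $\sigma L\sqrt{12Q}$ of $z^*$. Also $\|z^\circ-z^*\|\le\sigma L\sqrt{2Q}$. Therefore
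$$\|x-z^\circ\|,\ \|y-z^\circ\|\le5\sigma L\sqrt Q.\tag{6}$$

If $k<\Lambda d$, then $\Theta=0$. Otherwise $y'=y-\eta_i\psi$ with $\psi\in[0,\sigma]^V$. In passing from $y$ to $y'$, the terms $z(A_1)-z(A_2)$ and $\langle g,z\rangle$ of $\Psi$ each change by at most $\sigma d$. By (6), the quadratic term increases by at most
$$\mu\|y-z^\circ\|\,\sigma\sqrt n+\frac{\mu\sigma^2n}2\le\frac{5\sigma\sqrt{nQ}}L+\frac{\sigma n}{2L^2}\le\sigma d .$$
Lemma 15 and (G2) now give
$$\Theta\ge\sigma\Big(\frac{k-2\sqrt{n\Lambda}}3-1-3d\Big)\ge\frac{\sigma k}4,\tag{7}$$
where the last step uses $k\ge\Lambda d$ and $d\ge\sqrt n$. In both cases $\Theta\ge0$. Summing (5) over the iterations so far shows that $\Phi_{\rm new}\le3\sigma Q$, which completes the induction.

*Conclusions.* Item 1 follows from (6).

By (5), at the end $\Phi\le2\sigma Q\exp(-\Lambda/7)+\sigma/(2n^2)\le\sigma/n^2$. Smoothness then gives $\|\nabla\Psi(z^+)\|^2\le10/n^2$. Consequently
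$$\|g^+-g\|\le\delta+\frac{\sqrt{10}}n+\mu\|z^+-z^\circ\|\le\frac{6\sqrt Q}L.$$
So $\|g^+-g\|_1\le6\sqrt{nQ}/L=12d/\Lambda^{5/2}\le d/\Lambda^2$, which is item 2.

For item 3, the iterations with $k<\Lambda d$ contribute at most $T\Lambda d=O(\Lambda^5n)$. Summing (5) gives $\sum\Theta\le6\sigma Q$, so by (7) the other iterations contribute at most $24Q$. The final batch has rank at most $n$. ∎

#### 4.2.3 Decreasing the Noise

Let $J=\lceil\log_2n\rceil$, $q=12J+1$ and $s^*=1+qJ$. Then $s^*\le\Lambda^2$. The first stage runs Algorithm 1 at $s^*$ scales.

> **Algorithm 2: First stage**
>
> 1. Set $z^{(0)}=g^{(0)}=0$, and let $c^{(0)}$ be the all-ones vector.
> 2. For $s=1,\dots,s^*$:
>    - Set $\sigma_s=2^{1-s}/\Lambda$.
>    - Draw $u^{(s)}$ uniformly from $[0,1]^V$, and set $c^{(s)}=c^{(s-1)}+\sigma_su^{(s)}$.
>    - Set $(z^{(s)},g^{(s)})=\mathrm{Descend}(z^{(s-1)},g^{(s-1)},c^{(s)},\sigma_s)$.

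The costs stay in $[1,2]$, since $\sum_s\sigma_s\le2/\Lambda$.

**Lemma 17.** *If all calls to Sample are good, then every call to Descend satisfies the hypotheses of Lemma 16, and $\|g^{(s^*)}\|_1\le d$.*

**Proof.** We use induction on $s$. Item 2 of Lemma 16 gives $\|g^{(s)}\|_1\le sd/\Lambda^2\le d$. It remains to check the initial gap at each scale. Write $F_s$ for the function $F$ at scale $s$.

For $s=1$, equation (1) gives $F_1(0)\le2\sigma_1n$. Substituting a common basis for both $B_1$ and $B_2$ cancels all terms involving $z$, so $F_1(z)\ge-3n$ for every $z$. The gap is therefore at most $3n+2\sigma_1n\le\sigma_1Q$.

For $s>1$, use the same noise to compare the two scales. Each charge changes in expected absolute value by at most $2\sigma_s$ in $\mathcal M_1$, and by at most $\sigma_s$ in $\mathcal M_2$. By (1), $|F_s-F_{s-1}|\le3\sigma_sn$ everywhere. Put $z^\circ=z^{(s-1)}$ and $g=g^{(s-1)}$. Convexity and (G1) give
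$$F_{s-1}(z)\ge F_{s-1}(z^\circ)+\langle g,z-z^\circ\rangle-\delta\|z-z^\circ\|.$$
Hence $\Psi(z^\circ)-\Psi(z)\le6\sigma_sn+\delta^2/(2\mu)\le\sigma_sQ$ for every $z$. ∎

### 4.3 Second Stage: Rounding

Let $a^{i,s}$ be the weight vector of $\mathcal M_i$ at the end of scale $s$, with the noise omitted:
$$a^{1,s}_e=z^{(s)}_e+\chi^1_ec^{(s)}_e,\qquad a^{2,s}_e=-z^{(s)}_e+\chi^2_e .$$

**Definition 18 (Block graph).** Sort $V$ by $a^{i,s}$, and cut the list wherever consecutive values differ by more than $\rho_s=2n^2\sigma_s$. The parts are the *$i$-blocks* at scale $s$. The bipartite multigraph $\Gamma_s$ has a node for each $1$-block and each $2$-block. Every element of $V$ is an edge joining its two blocks.

**Lemma 19.** *With probability $1-O(n^{-4}\log n)$, all calls to Sample are good and $\Gamma_{s^*}$ is a forest.*

**Proof.** By Lemma 14, all calls are good except with probability at most $n^{-80}$. We make three observations.

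*If all calls are good, the blocks only split.* For $s>1$, item 1 of Lemma 16 gives
$$\|a^{i,s}-a^{i,s-1}\|_\infty\le5\sigma_sL\sqrt Q+\sigma_s\le n^2\sigma_s.$$
Consider two consecutive elements of a block at scale $s$. Their values at scale $s-1$ differ by at most $\rho_s+2n^2\sigma_s=\rho_{s-1}$. So they belonged to the same block at that scale.

*Cycles have nearly balanced costs.* For a cycle $C$ with edges $e_1,\dots,e_{2l}$ in order, define
$$\mathrm{bal}_s(C)=\Big|\sum_j(-1)^j\big(\chi^1_{e_j}c^{(s)}_{e_j}+\chi^2_{e_j}\big)\Big|=\Big|\sum_j(-1)^j\big(a^{1,s}_{e_j}+a^{2,s}_{e_j}\big)\Big|.$$
Values within a block differ by at most $n\rho_s$. If $C$ is a cycle of $\Gamma_s$, pairing its edges at each node gives $\mathrm{bal}_s(C)\le n^2\rho_s=2n^4\sigma_s$.

*There are few short cycles.* Suppose that $\Gamma_s$ has no cycle of length at most $b$, where $b\in\{1,2,4,\dots\}$. Then it has at most $(2n)^4$ cycles of length at most $2b$. This is clear for $b=1$. For $b\ge2$, cut such a cycle into four paths of length at most $b/2$. Two distinct paths of such length with the same ends would contain a cycle of length at most $b$. So the four endpoints determine the cycle.

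Now condition on the execution through scale $s$, and suppose that $\Gamma_s$ has no cycle of length at most $b$. Fix one of its cycles $C$ of length at most $2b$. The first expression for $\mathrm{bal}_{s+q}(C)$ contains the term $\pm\sigma_{s+1}u^{(s+1)}_{e_1}$, which is independent of all its other terms. Therefore
$$\Pr\big[\mathrm{bal}_{s+q}(C)\le2n^4\sigma_{s+q}\big]\le4n^4\,2^{-(q-1)}\le4n^{-8}.$$
With probability at least $1-64n^{-4}$, this happens for none of these cycles.

Assume that it happens for none, and that all calls are good. Since blocks only split, a cycle of length at most $2b$ in $\Gamma_{s+q}$ is a closed trail in $\Gamma_s$. Its edges decompose into cycles of $\Gamma_s$, each longer than $b$. So the trail is a single cycle of $\Gamma_s$, traversed in order. This contradicts the second observation at scale $s+q$. Hence $\Gamma_{s+q}$ has no cycle of length at most $2b$.

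The graph $\Gamma_1$ is bipartite, so we can start with $b=1$. After $J$ applications, no cycle of length at most $n$ remains. A union bound over the exceptional events completes the proof. ∎

Assume from now on that the conclusion of Lemma 19 holds. List the final $i$-blocks in decreasing order of weight, and let $U_j$ be the union of the first $j$ of them. Give the $j$-th block the matroid $(\mathcal M_i|U_j)/U_{j-1}$. Let $\mathcal M_i'$ be the direct sum of these matroids. Every independent set of $\mathcal M'_i$ is independent in $\mathcal M_i$.

**Lemma 20.** *The matroids $\mathcal M_1'$ and $\mathcal M_2'$ have a common independent set of size at least $r-d/2$. A query to either can be simulated in one round.*

**Proof.** Consider the last call to Sample. By (G3), each sampled weight is within $\Lambda\sigma_{s^*}<\rho_{s^*}/2$ of its value in $a^{i,s^*}$. The sampled weights therefore respect the order of the blocks.

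By Fact 5, every sampled basis $B$ of $\mathcal M_i$ meets every $U_j$ in a basis of $U_j$. So $B$ is a basis of $\mathcal M'_i$. Moreover, the $j$-th summand can be queried by contracting the known independent set $B\cap U_{j-1}$.

Both averages $\bar x^1,\bar x^2$ have coordinate sum $r$, and $\|\bar x^1-\bar x^2\|_1\le d$ by Lemma 17. For every $Y\subseteq V$,
$$\mathrm{rk}'_1(Y)+\mathrm{rk}'_2(V\setminus Y)\ge\bar x^1(Y)+\bar x^2(V\setminus Y)\ge\sum_e\min\{\bar x^1_e,\bar x^2_e\}\ge r-d/2 .$$
The claim follows from Fact 4. ∎

**Lemma 21.** *A maximum common independent set of $\mathcal M_1'$ and $\mathcal M_2'$ can be found with $O(\log n)$ batches and $O(\log n)$ further rounds.*

**Proof.** Each node of the forest $\Gamma_{s^*}$ carries a matroid on its incident edges. We want a largest edge set that is independent at every node. We treat the trees in parallel.

In a tree, choose a node $v$ whose removal leaves components with at most half the nodes. For each edge $e$ at $v$, let $\mathcal T_e$ be the component at its other end. Recursively and in parallel, find an optimal set $S_e$ for each $\mathcal T_e$, with the node matroids restricted to the edges of $\mathcal T_e$.

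Now add $e$ to this subproblem, imposing no constraint at $v$. The optimum increases by at most one. One round of Fact 4 decides whether it does. If so, call $e$ *useful*, and let $S_e^+$ be the larger solution, which must contain $e$.

Use one batch to find a basis $K$ of the useful edges in the matroid at $v$. Return
$$\bigcup_{e\in K}S_e^+\ \cup\ \bigcup_{e\notin K}S_e .$$
This set is feasible and has size $\sum_e|S_e|+|K|$.

Any feasible set has at most $|S_e|+1$ edges in $\mathcal T_e+e$. Equality is possible only if $e$ is useful and belongs to the set. The edges $e$ with equality are independent at $v$, so there are at most $|K|$ of them. Hence the returned set is optimal. The recursion has depth $O(\log n)$. ∎

### 4.4 Combining the Stages

**Proof of Lemma 12.** Run Algorithm 2, and then the algorithm of Lemma 21. By Lemmas 19 and 20, this gives a common independent set of size at least $r-d/2$. One more batch extends it to bases $A_1'$ and $A_2'$. These satisfy $|A_1'\setminus A_2'|\le d/2$.

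By Lemmas 16 and 17, the first stage uses $s^*(T+1)=\tilde O(n/d)$ batches, whose ranks sum to $O(s^*\Lambda^5n)=\tilde O(n)$. The second stage adds $O(\log n)$ batches of rank at most $n$, and $O(\log n)$ further rounds. By Lemmas 9 and 19, the failure probability is at most $n^{-3}$. ∎

**Rounds of adaptivity.** Let a phase have $N=\tilde O(n/d)$ batches, of ranks $k_1,\dots,k_N$. By Lemma 9 and concavity, its number of rounds is, up to polylogarithmic factors,
$$\sum_{j=1}^N(k_j+1)^{1/3}\le N^{2/3}\Big(\sum_{j=1}^N(k_j+1)\Big)^{1/3}=\tilde O\big(n/d^{2/3}\big).\tag{8}$$
With basis exponent $\beta$ in place of $1/3$, the same calculation gives $\tilde O(n/d^{1-\beta})$, as stated in Remark 3.

**Proof of Theorem 2.** Try all values $r'\in\{0,\dots,n\}$ in parallel, truncating both matroids to rank at most $r'$. For $r'=r$, the truncated matroids have a common basis.

In each run, find arbitrary bases $A_1,A_2$ in $\tilde O(n^{1/3})$ rounds. Then apply Lemma 12 with parameters $n,n/2,n/4,\dots$, for as long as the parameter exceeds $d$. Output $A_1\cap A_2$.

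For $r'=r$, all phases succeed with probability at least $1-1/n$. The output then has size at least $r-d$. By (8), this run takes $\tilde O(n/d^{2/3})$ rounds. Stop any run that exceeds this budget or produces a final block graph that is not a forest. Verify the remaining outputs in one round and return the largest valid one, or the empty set if there is none. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $d=n^{3/5}$, which takes $\tilde O(n^{3/5})$ rounds. Then augment using Fact 4 until the set is maximum. The result is always optimal, and the total number of queries is polynomial. With probability at least $1-1/n$, the augmentations take at most $d+1$ rounds. ∎

## References

1. J. Blikstad. Sublinear-round parallel matroid intersection. *ICALP*, 2022.
2. J. Blikstad and T.-W. Tu. Efficient matroid intersection via a batch-update auction algorithm. *SOSA*, 2025. arXiv:2410.14901.
3. R. A. Brualdi. Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1, 1969.
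4. D. Chakrabarty, Y. Chen and S. Khanna. A polynomial lower bound on the number of rounds for parallel submodular function minimization and matroid intersection. *FOCS*, 2021. arXiv:2111.07474.
5. D. Chakrabarty, A. Graur, H. Jiang and A. Sidford. Parallel submodular function minimization. *NeurIPS*, 2023.
6. D. Chakrabarty, Y. T. Lee, A. Sidford, S. Singla and S. C. Wong. Faster matroid intersection. *FOCS*, 2019.
7. J. C. Duchi, P. L. Bartlett and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM J. Optim.* 22(2), 2012.
8. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.
9. S. Fenner, R. Gurjar and T. Thierauf. Bipartite perfect matching is in quasi-NC. *SIAM J. Comput.* 50(3), 2021.
10. S. Ghosh, R. Gurjar and R. Raj. A deterministic parallel reduction from weighted matroid intersection search to decision. *SODA*, 2022.
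11. R. Gurjar and T. Thierauf. Linear matroid intersection is in quasi-NC. *Comput. Complex.* 29(2), 2020.
12. A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71(3), 2005.
13. R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *J. Comput. Syst. Sci.* 36(2), 1988.
14. S. Khanna, A. Putterman and J. Song. On the parallel complexity of finding a matroid basis. *FOCS*, 2025.
15. S. Khanna, A. Putterman and J. Song. An $\tilde O(n^{3/7})$ round parallel algorithm for matroid bases. *ICALP*, 2026.
16. S. Khanna, A. Putterman and J. Song. A near-optimal parallel algorithm for finding matroid bases. Preprint, 2026. Cited from memory, for attribution only.
17. Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.
18. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency.* Springer, 2003.
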